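# Communication Acceleration in Every Norm: Local Training for Strongly Monotone Minimax Problems and Its Limits for Variational Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

ProxSkip solves distributed variational inequalities with $\mu$-strongly monotone, $\ell$-cocoercive local operators in about $\sqrt\kappa$ communication rounds, where $\kappa=\ell/\mu$, provided the norm is Euclidean. For minimization, momentum does equally well without local steps. We determine what happens when the two conditions hold, between all pairs of points, in an arbitrary norm.

For minimax problems, including minimization, we give a method based on exact local best responses that needs $O(\sqrt\kappa\log(\kappa/\epsilon))$ rounds, with an absolute constant. It uses neither the norm nor any problem parameter, so it attains this bound for the best of all norms.

We then prove lower bounds for randomized oracle algorithms, in specially constructed norms and sufficiently high dimension. Without local steps, $\Omega(\kappa\log\frac1\epsilon)$ rounds are necessary for minimization and $\Omega(\kappa^{3/2}\log\frac1\epsilon)$ for minimax problems, even when the norm is known. Local training therefore gives quadratic and cubic savings in worst-case communication, with no similarity assumption. For general operators, in the same oracle model and for small $\epsilon$, the worst-case round complexity with local steps is $\Theta(\kappa\log\frac1\epsilon)$.

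## 1 Introduction

Local training is the standard way to reduce communication in federated learning. Its main justification under arbitrary heterogeneity is ProxSkip (Mishchenko et al., 2022), which lowers the number of rounds from $\kappa$ to $\sqrt\kappa$. Zhang et al. (2024) extended this result to the distributed variational inequality problem (VIP)

$$\text{find } z^*\in\mathbb R^d \text{ with } F(z^*)=0,\qquad F=\frac1n\sum_{i=1}^nF_i, \tag{1}$$

where client $i$ holds $F_i$. Their principal application is federated minimax optimization, in which $z=(x,y)$ and $F_i=(\nabla_xf_i,-\nabla_yf_i)$.

This justification has a weakness. For smooth strongly convex minimization, Nesterov's method also needs $\sqrt\kappa$ rounds, and it takes no local steps. Since that rate is optimal (Arjevani and Shamir, 2015), local training may appear to be just another implementation of momentum.

Both results measure $\kappa$ in a Euclidean norm fixed in advance. The same constants can be defined in any norm, and their ratio depends strongly on the choice. We ask which acceleration mechanism survives a change of norm. The answer separates local training from momentum. It also separates minimax problems from general VIPs, which the Euclidean theory treats alike.

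### 1.1 Main Contributions

We consider deterministic operators, full participation and arbitrary heterogeneity. Each $F_i$ is strongly monotone and cocoercive in a common norm (Assumption 1).

- **Acceleration in every norm.** For minimax problems, Algorithm 1 needs $O(\sqrt\kappa\log(\kappa/\epsilon))$ rounds, with one $d$-dimensional vector per message. The constant does not depend on the norm, on $d$, or on $n$.

- **No knowledge of the geometry.** With exact local best responses, the algorithm has a parameter-free version that never refers to a norm. Its rate is governed by the smallest condition number over all norms. In particular, it matches the round bound of optimally preconditioned ProxSkip without computing a preconditioner.

- **Separation from every non-local method.** In suitable high-dimensional norms, oracle algorithms without local steps need $\Omega(\kappa\log\frac1\epsilon)$ rounds for minimization. Steepest descent is thus optimal among them at small $\epsilon$. For minimax problems they need $\Omega(\kappa^{3/2}\log\frac1\epsilon)$ rounds.

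- **Nearly optimal local computation.** When the norm, $\mu$ and $\ell$ are known, $O(\kappa\log2\kappa)$ local gradient steps per round suffice. For minimax problems in the worst norm, the total number of steps is then optimal up to a factor $\log\kappa$.

- **A limit for general VIPs.** With oracle access to general operators, local methods need $\Omega(\kappa\log\frac1\epsilon)$ rounds in the worst norm, in high dimension. This is tight for small $\epsilon$.

**Table 1.** Rounds in the oracle model of Section 4, for large $\kappa$ and $\epsilon\le1/\kappa$, with a factor $\log\frac1\epsilon$ omitted. Worst-norm entries are uniform in the dimension and are established here.

| Problem | Euclidean, non-local | Euclidean, local | Worst norm, non-local | Worst norm, local |
|---|---|---|---|---|
| Minimization | $O(\sqrt\kappa)$ | $O(\sqrt\kappa)$ | $\Theta(\kappa)$ | $\Theta(\sqrt\kappa)$ |
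| Minimax | $O(\kappa)$ | $O(\sqrt\kappa)$ | $\Omega(\kappa^{3/2})$, $O(\kappa^{3/2}\log\kappa)$ | $\Theta(\sqrt\kappa)$ |
| General VIP | $O(\kappa)$ | $O(\sqrt\kappa)$ | $\Omega(\kappa^{3/2})$ | $\Theta(\kappa)$ |

## 2 Technical Preliminaries

### 2.1 Main Assumptions

Let $\|\cdot\|$ be any norm on $\mathbb R^d$, with dual norm $\|\cdot\|_*$.

**Assumption 1.** For every client $i$ and all $z,z'$,

$$\langle F_i(z)-F_i(z'),z-z'\rangle\ge\max\Big\{\mu\|z-z'\|^2,\ \tfrac1\ell\|F_i(z)-F_i(z')\|_*^2\Big\}.$$

We write $\kappa=\ell/\mu$. For gradients, the assumption says that $f_i$ is $\mu$-strongly convex and $\ell$-smooth. Zhang et al. (2024) require these inequalities only at $z'=z^*$, in the Euclidean norm. Our upper bounds use them for all pairs, and our hard instances satisfy them for all pairs.

An *$\epsilon$-solution* is a point $z$ with $\|z-z^*\|\le\epsilon\|z_0-z^*\|$, where $z_0$ is the initial point and $\epsilon\le1/2$.

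For minimax problems we also allow proper closed convex regularizers, which may encode constraints:

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ \mathcal L(x,y)=\frac1n\sum_{i=1}^nf_i(x,y)+r_X(x)-r_Y(y). \tag{2}$$

The norm on $\mathcal X\times\mathcal Y$ need not be a product norm. We put $\|x\|=\|(x,0)\|$ and $\|y\|=\|(0,y)\|$, and give $\mathcal X^*$ and $\mathcal Y^*$ the duals of these restrictions.

**Assumption 2.** Each $f_i$ is differentiable on $\mathcal X\times\mathcal Y$, and $F_i=(\nabla_xf_i,-\nabla_yf_i)$ is $\ell$-cocoercive. For all $x,y$, the functions $f_i(\cdot,y)+r_X$ and $r_Y-f_i(x,\cdot)$ are $\mu$-strongly convex.

Cocoercivity makes each $f_i$ convex-concave. For minimax problems, Assumption 1 implies Assumption 2.

### 2.2 Best Responses and Consensus Reformulation

Given control variates $w\in\mathcal Y^*$ and $u\in\mathcal X^*$, define the partial conjugates (Rockafellar, 1970)

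$$\Phi_i(x,w)=\max_{y'}\{f_i(x,y')+\langle w,y'\rangle-r_Y(y')\},$$

$$\Gamma_i(u,y)=\max_{x'}\{\langle u,x'\rangle-f_i(x',y)-r_X(x')\}.$$

Their maximizers $\hat y$ and $\hat x$ are the *local best responses*. By Lemma 2 below, both functions are convex and differentiable, with

$$\nabla\Phi_i(x,w)=\big(\nabla_xf_i(x,\hat y),\ \hat y\big),\qquad \nabla\Gamma_i(u,y)=\big(\hat x,\ -\nabla_yf_i(\hat x,y)\big). \tag{3}$$

A client evaluates either gradient by training one player on its own data.

Stack the clients' variables as $\mathbf a=(x_i,w_i)_{i\le n}$ and $\mathbf b=(u_i,y_i)_{i\le n}$, with the pairing

$$\langle\mathbf b,\mathbf a\rangle=\frac1n\sum_i\big(\langle u_i,x_i\rangle+\langle w_i,y_i\rangle\big).$$

Put $\Phi(\mathbf a)=\frac1n\sum_i\Phi_i(x_i,w_i)$ and $\Gamma(\mathbf b)=\frac1n\sum_i\Gamma_i(u_i,y_i)$. Their gradients for this pairing are the stacked vectors (3). With a bar denoting the average over clients, define

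$$P\mathbf a=(\bar x,\ w_i-\bar w)_i,\qquad Q\mathbf b=(u_i-\bar u,\ \bar y)_i.$$

Applying $P$ or $Q$ costs one communication round. Expanding both sides shows that

$$\langle\mathbf b,P\mathbf a\rangle+\langle Q\mathbf b,\mathbf a\rangle=\langle\mathbf b,\mathbf a\rangle. \tag{4}$$

A pair $\mathbf a=(x,w_i)_i\in\operatorname{ran}P$, $\mathbf b=(u_i,y)_i\in\operatorname{ran}Q$ consists of a common model $(x,y)$ and control variates that sum to zero. For such a pair, let

$$G(\mathbf a,\mathbf b)=\Phi(\mathbf a)+\Gamma(\mathbf b)+r_X(x)+r_Y(y).$$

Using the same $x'$ and $y'$ for all clients gives

$$G(\mathbf a,\mathbf b)\ \ge\ \max_{y'}\mathcal L(x,y')-\min_{x'}\mathcal L(x',y)\ \ge\ \frac\mu2\big(\|x-x^*\|^2+\|y-y^*\|^2\big). \tag{5}$$

Thus $G$ is a computable bound on the duality gap, and its definition involves no norm.

## 3 General Framework: Accelerated Local Best Response

> **Algorithm 1 (Accelerated Local Best Response).**
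>
> **Input:** $z_0=(x_0,y_0)\in\operatorname{dom}r_X\times\operatorname{dom}r_Y$ and $\tau\in(0,1)$.
>
> Set $(u_{i,0},w_{i,0})=F_i(z_0)-F(z_0)$, $\ \mathbf a_0=(x_0,w_{i,0})_i$ and $\mathbf b_0=(u_{i,0},y_0)_i$.
>
> **For** $t=0,1,\dots$:
> 1. $\mathbf s_t=(1-\tau)\mathbf a_t+\tau P\nabla\Gamma(\mathbf b_t)$
> 2. $\mathbf b_{t+1}=(1-\tau)\mathbf b_t+\tau Q\nabla\Phi(\mathbf s_t)$
> 3. $\mathbf a_{t+1}=(1-\tau)\mathbf a_t+\tau P\nabla\Gamma(\mathbf b_{t+1})$
>
> **Output:** the common model $z_t=(x_t,y_t)$ contained in $(\mathbf a_t,\mathbf b_t)$.

Step 1 reuses a vector from the preceding Step 3, so an iteration takes two rounds.

The update follows the similar-triangles scheme of Auslender and Teboulle (2006) and Tseng (2008). That scheme needs a mirror map, whose quality depends on the norm. Here local training replaces the mirror step, and the clients' own objectives supply the curvature.

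### 3.1 Convergence of Algorithm 1

Write $G_t=G(\mathbf a_t,\mathbf b_t)$.

**Theorem 1 (Convergence in every norm).** Let Assumption 2 hold in some norm, let the best responses be exact, and let $\tau\le1/(1+3\sqrt\kappa)$. From any state in $\operatorname{ran}P\times\operatorname{ran}Q$ with finite $G_t$, an iteration satisfies

$$G_{t+1}\le(1-\tau)G_t.$$

If also $r_X=r_Y=0$, the initialization of Algorithm 1 gives

$$\|z_t-z^*\|^2\le36\kappa^2(1-\tau)^t\|z_0-z^*\|^2.$$

The parameter $\tau$ can be found by backtracking. Start with $\tau=1/2$. After each iteration, evaluate $G_{t+1}$ using one more round of scalar messages. If $G_{t+1}>(1-\tau)G_t$, discard the iteration and halve $\tau$.

**Corollary 1 (Adaptation to the best norm).** For every norm and constants for which Assumption 2 holds, backtracking with exact best responses discards at most $\log_2(1+3\sqrt\kappa)$ iterations. After $t$ accepted iterations,

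$$G_t\le\Big(1-\frac1{2+6\sqrt\kappa}\Big)^tG_0.$$

Without regularizers, it reaches an $\epsilon$-solution in that norm within $O(\sqrt\kappa\log(\kappa/\epsilon))$ rounds.

The iterates do not depend on the norm, so one run satisfies all these bounds at once.

### 3.2 Special Cases of the General Analysis

**(i) Minimization.** Take $\mathcal Y=\{0\}$ and $f=\frac1n\sum_if_i$. Let $\hat x_t$ be the average over clients of the local minimizers of $f_i+r_X-\langle u_{i,t},\cdot\rangle$. The method becomes

$$s_t=(1-\tau)x_t+\tau\hat x_t,$$

$$u_{i,t+1}=(1-\tau)u_{i,t}+\tau\big(\nabla f_i(s_t)-\nabla f(s_t)\big),$$

$$x_{t+1}=(1-\tau)x_t+\tau\hat x_{t+1}.$$

Suppose that the $f_i$ are $C^2$ and

$$0\prec\nabla^2f_i(x)\preceq\kappa\,\nabla^2f_j(x')\qquad\text{for all }i,j,x,x'.$$

Then Assumption 1 holds with $\ell=1$ and $\mu=1/\kappa$ in the norm $\|v\|^2=\sup_{i,x}\langle\nabla^2f_i(x)v,v\rangle$. The rate therefore depends only on how much the curvature varies across clients and points. The individual Hessians may be arbitrarily ill-conditioned.

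**(ii) Minimax problems with nonlinear coupling.** Fix arbitrary norms $\|\cdot\|_X$ and $\|\cdot\|_Y$ for the two players. Suppose that each $f_i$ is $C^2$, $\mu_x$-strongly convex and $L_x$-smooth in $x$, and $\mu_y$-strongly concave and $L_y$-smooth in $y$, with mixed derivative bounded by $L_{xy}$.

Use $\|(x,y)\|^2=\mu_x\|x\|_X^2+\mu_y\|y\|_Y^2$. The symmetric and skew parts $S,W$ of the Jacobian of $F_i$ satisfy

$$\|v\|^2\le\langle Sv,v\rangle,\qquad \|Sv\|_*^2\le\max\Big\{\frac{L_x}{\mu_x},\frac{L_y}{\mu_y}\Big\}\langle Sv,v\rangle,\qquad \|Wv\|_*^2\le\frac{L_{xy}^2}{\mu_x\mu_y}\|v\|^2.$$

Hence Corollary 1 applies with

$$\sqrt\kappa=O\Big(\sqrt{L_x/\mu_x}+\sqrt{L_y/\mu_y}+L_{xy}/\sqrt{\mu_x\mu_y}\Big).$$

**(iii) Affine VIPs with access to transposes.** Let $F_i(z)=A_iz-c_i$ satisfy Assumption 1. Then so does $A_i^\top$, since cocoercivity reads $\langle u,A_i^{-1}u\rangle\ge\|u\|_*^2/\ell$. Put

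$$f_i(x,y)=\langle A_i\xi-c_i,\eta\rangle,\qquad \xi=\frac{x+y}{\sqrt2},\quad\eta=\frac{x-y}{\sqrt2}. \tag{6}$$

In the coordinates $(\xi,\eta)$, the operator of this minimax problem is $(A_i\xi-c_i,\,A_i^\top\eta)$. It has the same constants in the norm $(\|\xi\|^2+\|\eta\|^2)^{1/2}$, and the averaged operator vanishes at $(z^*,0)$. Corollary 1 therefore covers affine VIPs when each client knows its own matrix.

## 4 Application to Federated Learning: The Value of Local Steps

We compare methods in the following oracle model. In each of $R$ rounds, every client evaluates its operator at up to $K$ points. For minimization and minimax problems it also receives the function values. All information is shared at the end of the round. Algorithms may be randomized, may query any point, and know the norm, $\mu$ and $\ell$.

A *local* algorithm may choose a query using the client's earlier answers from the same round. A *non-local* algorithm must submit all queries of a round together. The non-local class contains distributed gradient descent-ascent, extragradient, Nesterov's method, mirror methods, and their preconditioned versions.

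**Theorem 2 (Upper bounds with finitely many local steps).** Let Assumption 1 hold in a known norm, with no regularizers.

1. For minimax problems, including minimization, a deterministic local algorithm finds an $\epsilon$-solution with $R=O(\sqrt\kappa\log(\kappa/\epsilon))$ and $K=O(\kappa\log2\kappa)$.
2. For general VIPs, a local algorithm finds an $\epsilon$-solution with probability at least $2/3$, with $R=O(\kappa\log(\kappa/\epsilon))$ and $K=O(\kappa^2\log(\kappa/\epsilon))$.

Part 1 implements Algorithm 1 by steepest descent. Part 2 applies the result of Zhang et al. (2024) in an auxiliary Euclidean norm, where the condition number is at most $\kappa^2$.

**Theorem 3 (Lower bounds).** There are absolute constants $c,C>0$ with the following property. Let $\kappa\ge C$, let $R,K\ge1$, and choose one of these cases.

| Case | Problem | Algorithms | $H$ |
|---|---|---|---|
| (a) | minimization | non-local | $\kappa$ |
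| (b) | minimax | non-local | $\kappa^{3/2}$ |
| (c) | general VIP | local | $\kappa$ |
| (d) | minimization, Euclidean norm | local | $\sqrt\kappa$ |

There is a normed space, of finite dimension depending on $\kappa,R,K$, and a distribution over two-client problems satisfying Assumption 1 with $\ell/\mu\le\kappa$, such that every algorithm of the stated kind, started at $z_0=0$, outputs a point $\hat z$ with

$$\|\hat z-z^*\|\ge c\,e^{-CR/H}\,\|z_0-z^*\|>0$$

with probability at least $9/10$. The norm is the same for all problems in the distribution.

Steepest descent solves minimization problems in $O(\kappa\log(\kappa/\epsilon))$ rounds in any norm. Also, a local algorithm becomes a non-local one with $RK$ rounds if it communicates after every query. These two observations and Theorems 2 and 3 give the worst-norm entries of Table 1.

The second observation also shows that every minimax algorithm needs $RK=\Omega(\kappa^{3/2}\log\frac1\epsilon)$ in the worst norm. For $\epsilon\le1/\kappa$, Theorem 2(1) attains this up to a factor $\log\kappa$, while using the optimal number of rounds.

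**Comparison with Literature.** Cases (a) and (d) show that the tie between ProxSkip and Nesterov's method depends on the geometry. Over all norms, the local rate remains $\sqrt\kappa$, while no non-local method improves on steepest descent. Case (c) shows that the $\sqrt\kappa$ guarantee of Zhang et al. (2024) has no norm-independent extension to general operators in this model.

Theorem 3 concerns oracle access in high dimension. It does not apply to clients that can inspect their operators completely, as in special case (iii).

## References

- Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.
- A. Auslender and M. Teboulle. Interior gradient and proximal methods for convex and conic optimization. *SIAM J. Optim.*, 2006.
- A. Beznosikov, D. Dvinskikh, D. Bylinkin, A. Semenov and A. Gasnikov. Bregman proximal method for efficient communications under similarity. arXiv:2311.06953, 2023.
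- M. B. Cohen, A. Sidford and K. Tian. Relative Lipschitzness in extragradient methods and a direct recipe for acceleration. *ITCS*, 2021.
- A. d'Aspremont, C. Guzmán and M. Jaggi. Optimal affine-invariant smooth minimization algorithms. *SIAM J. Optim.*, 2018.
- J. Diakonikolas and C. Guzmán. Complementary composite minimization, small gradients in general norms, and applications. *Math. Program.*, 2024.
- R.-A. Dragomir, A. Taylor, A. d'Aspremont and J. Bolte. Optimal complexity and certification of Bregman first-order methods. *Math. Program.*, 2022.
- C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity*, 2015.
- H. Hendrikx, L. Xiao, S. Bubeck, F. Bach and L. Massoulié. Statistically preconditioned accelerated gradient method for distributed optimization. *ICML*, 2020.
- R. C. James. A separable somewhat reflexive Banach space with nonseparable dual. *Bull. Amer. Math. Soc.*, 1974.
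- S. P. Karimireddy, S. U. Stich and M. Jaggi. Global linear convergence of Newton's method without strong-convexity or Lipschitz gradients. Preprint, 2018.
- S. P. Karimireddy, S. Kale, M. Mohri, S. Reddi, S. U. Stich and A. T. Suresh. SCAFFOLD: Stochastic controlled averaging for federated learning. *ICML*, 2020.
- R. Luo, A. Rodomanov and S. U. Stich. Efficient gradient methods for distributed saddle problems. arXiv:2605.18604, 2026.
- K. Mishchenko, G. Malinovsky, S. U. Stich and P. Richtárik. ProxSkip: Yes! Local gradient steps provably lead to communication acceleration! Finally! *ICML*, 2022.
- Y. Nesterov. *Lectures on Convex Optimization*. Springer, 2018.
- B. O'Donoghue and C. J. Maddison. Hamiltonian descent for composite objectives. *NeurIPS*, 2019.
- K. K. Patel, R. Islamov, S. U. Stich, A. Lucchi, E. Gorbunov and L. Wang. What's in a smoothness constant? Tighter rates for Local SGD with bounded second-order heterogeneity. arXiv:2607.14731, 2026.
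- R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.
- A. Sadiev, D. Kovalev and P. Richtárik. Communication acceleration of local gradient methods via an accelerated primal-dual algorithm with inexact prox. arXiv:2207.03957, 2022.
- K. Scaman, F. Bach, S. Bubeck, Y. T. Lee and L. Massoulié. Optimal algorithms for smooth and strongly convex distributed optimization in networks. *ICML*, 2017.
- O. Shamir, N. Srebro and T. Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. *ICML*, 2014.
- P. Tseng. On accelerated proximal gradient methods for convex-concave optimization. Manuscript, 2008.
- B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.
- J. Zhang, M. Hong and S. Zhang. On lower iteration complexity bounds for the convex concave saddle point problems. *Math. Program.*, 2022.
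- S. Zhang, S. Choudhury, S. U. Stich and N. Loizou. Communication-efficient gradient descent-accent methods for distributed variational inequalities: Unified analysis and local updates. *ICLR*, 2024. arXiv:2306.05100.

# Supplementary Material

Appendix A discusses earlier work. Appendix B collects basic lemmas. Appendices C and D prove the upper and lower bounds.

## A Further Related Work

**Federated Learning.** Local problems shifted by control variates appear in DANE (Shamir et al., 2014) and SCAFFOLD (Karimireddy et al., 2020). Scaman et al. (2017) and Sadiev et al. (2022) obtain accelerated Euclidean rates from local conjugate gradients and local proximal steps, respectively. Hendrikx et al. (2020) use a local loss as a mirror map; their accelerated rate contains an additional factor that depends on the variation of its Hessian. Beznosikov et al. (2023) and Patel et al. (2026) establish benefits of local computation under similarity assumptions. Luo et al. (2026) study saddle problems in which the agents hold different variables.

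**Acceleration in General Norms.** The closest antecedent of Theorem 1 is composite minimization in which a strongly convex summand serves as the mirror map (Cohen et al., 2021; Diakonikolas and Guzmán, 2024). Applied to the summand $f_1/n$, that idea gives about $\sqrt{n\kappa}$ rounds for minimization in any norm. Theorem 1 removes the dependence on $n$ and covers cocoercive minimax problems. O'Donoghue and Maddison (2019) use a duality gap in the analysis of affine-invariant primal-dual dynamics. The condition in special case (i) is a distributed form of the Hessian stability of Karimireddy et al. (2018).

**Lower Bounds.** For smooth convex functions on norm balls, the rate is known to depend on the geometry (Guzmán and Nemirovski, 2015; d'Aspremont et al., 2018). Dragomir et al. (2022) rule out acceleration of Bregman methods under relative smoothness. Theorem 3(a) concerns functions that are both smooth and strongly convex in one norm.

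Our construction uses the tridiagonal chains of Nesterov (2018) and Zhang et al. (2022), the alternating split of Arjevani and Shamir (2015), and the idea of ignoring small coordinates from Woodworth and Srebro (2016). The new step is to make all chains along a tree well conditioned in a single norm. The resulting space is reminiscent of the tree space of James (1974).

## B Useful Lemmas

The first lemma is standard.

**Lemma 1.** Let $g$ be $\mu_1$-strongly convex in $x$ and $\mu_2$-strongly concave in $y$, where $\mu_1,\mu_2\ge0$. Let $u\in\partial_xg(x,y)$ and $w\in\partial_y(-g)(x,y)$, and similarly for primed variables. Then

$$\langle u-u',x-x'\rangle+\langle w-w',y-y'\rangle\ge\mu_1\|x-x'\|^2+\mu_2\|y-y'\|^2.$$

*Proof.* Consider $g(x',y)+g(x,y')-g(x,y)-g(x',y')$. Strong convexity bounds it below by $\mu_1\|x-x'\|^2-\langle u-u',x-x'\rangle$. Strong concavity bounds it above by $\langle w-w',y-y'\rangle-\mu_2\|y-y'\|^2$. ∎

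For a tuple $\mathbf x=(x_i)_i$, let $\|\mathbf x\|=(\frac1n\sum_i\|x_i\|^2)^{1/2}$, and similarly for the other variables. For $\mathbf a=(x_i,w_i)_i$, define the norm

$$N(\mathbf a)=\max\{\sqrt\mu\,\|\mathbf x\|,\ \|\mathbf w\|_*/\sqrt\ell\}.$$

Write $D_h(p,p')=h(p)-h(p')-\langle\nabla h(p'),p-p'\rangle$.

**Lemma 2.** Under Assumption 2, $\Phi$ and $\Gamma$ are finite, convex and differentiable, with Lipschitz gradients given by (3). Moreover,

$$D_\Gamma(\mathbf b,\mathbf b')\ge\tfrac12N\big(\nabla\Gamma(\mathbf b)-\nabla\Gamma(\mathbf b')\big)^2, \tag{7}$$

$$D_\Phi(\mathbf a,\mathbf a')\le\tfrac12\Big(\sqrt\ell\,\|\mathbf x-\mathbf x'\|+\tfrac1{\sqrt\mu}\|\mathbf w-\mathbf w'\|_*\Big)^2. \tag{8}$$

Inequality (8) also holds for $\Gamma$, with $(\mathbf y,\mathbf u)$ in place of $(\mathbf x,\mathbf w)$. Finally,

$$D_\Phi(\mathbf a+P\mathbf d,\mathbf a)\le\tfrac{9\kappa}2N(\mathbf d)^2. \tag{9}$$

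*Proof.* The function $\Gamma_i$ is a maximum of convex functions. Strong convexity makes the maximum finite and uniquely attained. The pair $(\hat x,\hat w)$, where $\hat w=-\nabla_yf_i(\hat x,y)$, is a subgradient.

Take two inputs, denote differences by $\Delta$, and put

$$\rho_i^2=\langle\Delta u,\Delta\hat x\rangle+\langle\Delta\hat w,\Delta y\rangle.$$

Lemma 1 for $f_i+r_X$ gives $\rho_i^2\ge\mu\|\Delta\hat x\|^2$. Since $u-\nabla_xf_i(\hat x,y)\in\partial r_X(\hat x)$ and $\partial r_X$ is monotone,

$$\rho_i^2\ge\langle\Delta F_i,(\Delta\hat x,\Delta y)\rangle\ge\tfrac1\ell\|\Delta F_i\|_*^2\ge\tfrac1\ell\|\Delta\hat w\|_*^2.$$

The last step holds because restricting a functional to a subspace cannot increase its norm.

Let $\hat{\mathbf a}$ be the stacked subgradient. Averaging over clients yields

$$\rho^2:=\langle\Delta\mathbf b,\Delta\hat{\mathbf a}\rangle\ge N(\Delta\hat{\mathbf a})^2.$$

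So $\hat{\mathbf a}$ is $1$-Lipschitz from the dual norm of $N$ to $N$, and it is the gradient of $\Gamma$. Inequality (7) is the usual consequence of convexity and $1$-smoothness on the whole space, valid in any norm (Nesterov, 2018, Theorem 2.1.5).

Next, Cauchy–Schwarz gives

$$\rho^2\le\|\Delta\mathbf u\|_*\|\Delta\hat{\mathbf x}\|+\|\Delta\hat{\mathbf w}\|_*\|\Delta\mathbf y\|\le\rho\Big(\tfrac1{\sqrt\mu}\|\Delta\mathbf u\|_*+\sqrt\ell\,\|\Delta\mathbf y\|\Big).$$

Integrating the resulting bound on $\rho^2$ along a segment proves (8) for $\Gamma$. Exchanging the players proves the statements for $\Phi$.

Finally, the first component of $P\mathbf d$ has norm at most $N(\mathbf d)/\sqrt\mu$, and the second has norm at most $2\sqrt\ell N(\mathbf d)$. Substituting these in (8) gives (9). ∎

**Lemma 3.** Under Assumption 2, let $\hat{\mathbf b}=\nabla\Phi(\mathbf a)=(\hat u_i,\hat y_i)_i$ and $\hat{\mathbf a}=\nabla\Gamma(\mathbf b)=(\hat x_i,\hat w_i)_i$. Then

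$$\Phi(\mathbf a)+\Gamma(\mathbf b)+\frac1n\sum_i\big(r_X(\hat x_i)+r_Y(\hat y_i)\big)\le\langle\hat{\mathbf b},\mathbf a\rangle+\langle\mathbf b,\hat{\mathbf a}\rangle-\langle\hat{\mathbf b},\hat{\mathbf a}\rangle.$$

*Proof.* Client $i$ contributes

$$f_i(x_i,\hat y_i)-f_i(\hat x_i,y_i)+\langle w_i,\hat y_i\rangle+\langle u_i,\hat x_i\rangle$$

to the average on the left. Convexity and concavity give

$$f_i(x_i,\hat y_i)-f_i(\hat x_i,\hat y_i)\le\langle\hat u_i,x_i-\hat x_i\rangle,\qquad f_i(\hat x_i,\hat y_i)-f_i(\hat x_i,y_i)\le\langle\hat w_i,y_i-\hat y_i\rangle.$$

Add these inequalities and average. ∎

## C Proofs of Main Convergence Results

### C.1 Proof of Theorem 1

Put $\hat{\mathbf b}=\nabla\Phi(\mathbf s_t)$, $\hat{\mathbf a}=\nabla\Gamma(\mathbf b_{t+1})$ and $\mathbf d=\hat{\mathbf a}-\nabla\Gamma(\mathbf b_t)$. Then $\mathbf a_{t+1}=\mathbf s_t+\tau P\mathbf d$. By (9), Step 3 and convexity,

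$$\begin{aligned}
\Phi(\mathbf a_{t+1})&\le\Phi(\mathbf s_t)+\langle\hat{\mathbf b},\mathbf a_{t+1}-\mathbf s_t\rangle+\tfrac{9\kappa\tau^2}2N(\mathbf d)^2\\
&\le(1-\tau)\Phi(\mathbf a_t)+\tau\big[\Phi(\mathbf s_t)+\langle\hat{\mathbf b},P\hat{\mathbf a}-\mathbf s_t\rangle\big]+\tfrac{9\kappa\tau^2}2N(\mathbf d)^2.
\end{aligned}$$

Step 2 gives $(1-\tau)(\mathbf b_t-\mathbf b_{t+1})=\tau(\mathbf b_{t+1}-Q\hat{\mathbf b})$. Apply (7) to $(\mathbf b_t,\mathbf b_{t+1})$ and multiply by $1-\tau$. This yields

$$\Gamma(\mathbf b_{t+1})\le(1-\tau)\Gamma(\mathbf b_t)+\tau\big[\Gamma(\mathbf b_{t+1})+\langle Q\hat{\mathbf b}-\mathbf b_{t+1},\hat{\mathbf a}\rangle\big]-\tfrac{1-\tau}2N(\mathbf d)^2.$$

Convexity of the regularizers gives

$$r_X(x_{t+1})+r_Y(y_{t+1})\le(1-\tau)\big(r_X(x_t)+r_Y(y_t)\big)+\tau\Big[\frac1n\sum_i\big(r_X(\hat x_i)+r_Y(\hat y_i)\big)\Big].$$

By (4) and Lemma 3, the three square brackets have a nonpositive sum. Hence

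$$G_{t+1}\le(1-\tau)G_t-\tfrac12(1-\tau-9\kappa\tau^2)N(\mathbf d)^2.$$

The choice of $\tau$ ensures $9\kappa\tau^2\le(1-\tau)^2\le1-\tau$, which proves the contraction.

Now let $r_X=r_Y=0$. Put $(u_i^*,w_i^*)=F_i(z^*)$, $\mathbf a^*=(x^*,w_i^*)_i$ and $\mathbf b^*=(u_i^*,y^*)_i$. Then $\nabla\Phi(\mathbf a^*)=\mathbf b^*$, $\nabla\Gamma(\mathbf b^*)=\mathbf a^*$ and $G(\mathbf a^*,\mathbf b^*)=0$. The ranges of $P$ and $Q$ annihilate each other, so on their product

$$G(\mathbf a,\mathbf b)=D_\Phi(\mathbf a,\mathbf a^*)+D_\Gamma(\mathbf b,\mathbf b^*). \tag{10}$$

Let $D=\|z_0-z^*\|$. Each $F_i$ is $\ell$-Lipschitz, so $\|\mathbf u_0-\mathbf u^*\|_*$ and $\|\mathbf w_0-\mathbf w^*\|_*$ are at most $2\ell D$. Lemma 1 shows that $\|x_0-x^*\|$ and $\|y_0-y^*\|$ are at most $\sqrt\kappa D$. Thus (8) and (10) give $G_0\le9\kappa^2\mu D^2$. By (5) and the triangle inequality, $\|z_t-z^*\|^2\le4G_t/\mu$. ∎

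### C.2 Proof of Corollary 1

By Theorem 1, an iteration can be discarded only when $\tau>1/(1+3\sqrt\kappa)$. This bounds the number of halvings and keeps $\tau\ge1/(2+6\sqrt\kappa)$. The last paragraph of Section C.1 converts the decrease of $G_t$ into the round bound. ∎

### C.3 Proof of Theorem 2

**Part 1.** Scale the operators so that $\mu=1$, and take $\tau=1/(1+3\sqrt\kappa)$. Below, $\Pi$ denotes quantities bounded by $(2\kappa)^{O(1)}$, with absolute exponents.

In each of the three steps of iteration $t$, replace the best response by $K$ steps of steepest descent, started at $x_t$ or $y_t$. One more query evaluates (3). The new state remains in $\operatorname{ran}P\times\operatorname{ran}Q$.

A steepest descent step on $h$ minimizes $\langle\nabla h(x),x'-x\rangle+\frac\ell2\|x'-x\|^2$ over $x'$. It decreases $h$ by at least

$$\|\nabla h(x)\|_*^2/(2\ell)\ge(h(x)-\min h)/\kappa.$$

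So $K$ steps multiply the distance to the minimizer by at most $\sqrt\kappa\,e^{-K/(2\kappa)}$.

Without regularizers, the quantity $\rho_i^2$ in the proof of Lemma 2 equals $\langle\Delta F_i,(\Delta\hat x,\Delta y)\rangle$. By Lemma 1 and cocoercivity, it is also at least $\max\{\|\Delta y\|^2,\|\Delta u\|_*^2/\ell\}$. Thus $\Gamma$, and likewise $\Phi$, is $\Pi^{-1}$-strongly convex and $\Pi$-smooth. By (10), this has two consequences:

- The current state is within $\Pi\sqrt{G_t}$ of $(\mathbf a^*,\mathbf b^*)$.
- The function $\sqrt G$ is $\Pi$-Lipschitz on $\operatorname{ran}P\times\operatorname{ran}Q$, because $G$ is nonnegative and $\Pi$-smooth there.

The maps $\nabla\Phi$ and $\nabla\Gamma$ are $\Pi$-Lipschitz and exchange $\mathbf a^*$ and $\mathbf b^*$. Going through the three steps in order, each local solve therefore starts within $\Pi\sqrt{G_t}$ of its answer, in root mean square over clients. The computed state is then within $\Pi e^{-K/(2\kappa)}\sqrt{G_t}$ of the result of an exact iteration. By Theorem 1,

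$$\sqrt{G_{t+1}}\le\big(\sqrt{1-\tau}+\Pi e^{-K/(2\kappa)}\big)\sqrt{G_t}.$$

Some $K=O(\kappa\log2\kappa)$ gives $G_{t+1}\le(1-\tau/2)G_t$. Conclude as in Section C.1.

**Part 2.** The Lipschitz map $F_1$ is differentiable at some point. Its Jacobian $J$ there satisfies $\mu\|v\|^2\le\langle Jv,v\rangle\le\ell\|v\|^2$. Hence there is a Euclidean norm with $\|v\|\le|v|\le\sqrt\kappa\|v\|$, and one such norm can be fixed from $\|\cdot\|$ and $\kappa$ alone. In it, every $F_i$ is $(\mu/\kappa)$-strongly monotone and $\ell$-cocoercive.

For Euclidean condition number $\kappa'$, Zhang et al. (2024) prove the following. ProxSkip-GDA with step size $1/(2\ell)$ and communication probability $(2\kappa')^{-1/2}$ contracts the expectation of its Lyapunov function by a factor $1-1/(2\kappa')$ per step. That function dominates the mean squared distance to $z^*$. With initial control variates $F_i(z_0)-F(z_0)$, it starts at $O(\kappa')|z_0-z^*|^2$.

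Take $\kappa'=\kappa^2$ and run $O(\kappa^2\log(\kappa/\epsilon))$ steps. Markov's inequality, applied to the error and to the number of rounds, completes the proof. ∎

## D Proof of Theorem 3

We hide a chain along a random branch of a large tree. The parameters are chosen in this order: an integer $M\ge2$, a depth $T$, a cutoff parameter $\Lambda\ge1$, and a branching number $m$. In this appendix, $|\cdot|$ is the standard Euclidean norm or its operator norm.

### D.1 Chains on a Tree

Index coordinates by the nodes of a complete $m$-ary tree with $T$ levels. A *path* $\pi=(\pi_1,\dots,\pi_k)$ descends from the root $\pi_1$; the empty path is allowed. Along $\pi$, write $v_j=v_{\pi_j}$ and set $v_0=v_{k+1}=0$. *Link $j$* joins $\pi_j$ to $\pi_{j+1}$.

Given $\alpha,\beta>0$ and a sequence $(\gamma_j)_{j\ge0}$, let $A_\pi$ multiply every coordinate outside $\pi$ by $\beta$, and put

$$(A_\pi v)_j=(2+\alpha)v_j-(1+\gamma_{j-1})v_{j-1}-(1-\gamma_j)v_{j+1},\qquad1\le j\le k.$$

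Its quadratic form does not depend on $(\gamma_j)$:

$$S_\pi(v)=\langle A_\pi v,v\rangle=\sum_{j=0}^k(v_j-v_{j+1})^2+\alpha|v_\pi|^2+\beta|v_{\pi^c}|^2.$$

The four cases use the following matrices.

- **(a)** Both clients have $\alpha=M^{-2}$, $\beta=M^{-1}$ and $\gamma_j=0$.
- **(b)** Both clients have $\alpha=M^{-2}$, $\beta=M^{-1}$ and $\gamma_j=M^{-1/2}$.
- **(c)** Take $\alpha=M^{-1}$ and $\beta=1$. Client $i$ has $\gamma_j=3$ for $j\equiv i\pmod2$, and $\gamma_j=-1$ otherwise.
- **(d)** Client $i$ has the symmetric matrix with quadratic form $2\sum_{0\le j\le k,\ j\equiv i\,(2)}(v_j-v_{j+1})^2+M^{-2}|v|^2$. The average of these two matrices is $A_\pi$ with $\alpha=\beta=M^{-2}$ and $\gamma_j=0$.

In each case the averaged matrix has a constant coefficient $\gamma$, equal to $0$, $M^{-1/2}$, $1$ and $0$, respectively. Each client's affine operator is its matrix applied to $z$, minus $(1+\gamma)e_{\rm root}$.

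In (a) and (d), these operators are gradients of quadratics. In (b), we pass to the quadratic minimax function (6). Each node then carries two coordinates, and the Jacobian is $\operatorname{diag}(A_\pi,A_\pi^\top)$. Let $\mathcal A$ be the finite set of all Jacobians, over all paths and both clients.

### D.2 One Norm for All Paths

**Lemma 4.** There is a norm, with $\|w\|\ge|w|/\sqrt M$, such that every $A\in\operatorname{conv}\mathcal A$ satisfies

$$\|Av\|_*^2\le\langle Av,v\rangle,\qquad\|v\|^2\le\kappa_0\langle Av,v\rangle. \tag{11}$$

Here $\kappa_0=27M$ in (a) and (b), $\kappa_0=400M$ in (c), and $\kappa_0=5M^2$ in (d).

*Proof.* Both conditions are convex in $A$, so it suffices to consider $A\in\mathcal A$. In (d), all eigenvalues lie in $[M^{-2},5]$, and we take $\|w\|=\sqrt5|w|$. In the other cases, define

$$\|w\|=\max_{A\in\mathcal A}\ \max_{v\ne0}\frac{\langle Av,w\rangle}{\sqrt{\langle Av,v\rangle}}. \tag{12}$$

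The empty path gives $\|w\|\ge\sqrt\beta|w|$. The first inequality in (11) follows from the definition. For the second, it suffices to prove

$$|\langle A_\pi v,w\rangle|\le\sqrt{\kappa_0}\qquad\text{whenever }S_\pi(v)=S_{\pi'}(w)=1, \tag{13}$$

for all paths $\pi,\pi'$. In (b) we also need (13) for $A_\pi^\top$; Cauchy–Schwarz then combines the two blocks.

Let $h$ be the number of nodes common to $\pi$ and $\pi'$, and index both vectors along $\pi$. The nodes $\pi_j$ with $j>h$ lie outside $\pi'$.

*Cases (a) and (b).* We have $|w|\le M$ and $\sum_{j>h}w_j^2\le M$. Moreover,

$$w_h^2=\sum_{j<h}(w_{j+1}-w_j)(w_{j+1}+w_j)\le2|w|\le2M.$$

Splitting the links of $\pi$ at $h$ gives

$$S_\pi(w)\le1+2w_h^2+4\sum_{j>h}w_j^2+\frac{|w|^2}M\le10M.$$

By Cauchy–Schwarz, the symmetric part of $A_\pi$ contributes at most $\sqrt{10M}$ to (13). The skew part sends $v$ to $\gamma(v_{j+1}-v_{j-1})_j$, a vector of length at most $2\gamma$. It contributes at most $2\gamma|w|\le2\sqrt M$. Since $(\sqrt{10}+2)^2<27$, this proves (13) for both $A_\pi$ and $A_\pi^\top$.

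*Case (c).* Now $|v|,|w|\le\sqrt M$ and $\sum_{j>h}w_j^2\le1$. Write

$$(A_\pi v)_j=(\gamma_j-\gamma_{j-1})v_j+\alpha v_j+(1+\gamma_{j-1})(v_j-v_{j-1})+(1-\gamma_j)(v_j-v_{j+1}).$$

The last three terms, together with the coordinates outside $\pi$, form a vector of length at most $1+4+2+1=8$. They contribute at most $8\sqrt M$.

The coefficient $\gamma_j-\gamma_{j-1}$ alternates between $4$ and $-4$, so it remains to bound $\sum_j(-1)^jv_jw_j$. The part with $j>h$ has absolute value at most $\sqrt M$. For the rest, pair consecutive terms, using $v_0w_0=0$ when $h$ is odd:

$$\Big|\sum_{j\le h}(-1)^jv_jw_j\Big|\le\sum_{j<h}|v_{j+1}w_{j+1}-v_jw_j|\le|v|+|w|\le2\sqrt M.$$

The total is at most $(8+4\cdot3)\sqrt M=20\sqrt M$, as required. ∎

Take $M$ to be the largest integer with $3\kappa_0\le\kappa$.

### D.3 An Approximate Solution

Let $\pi$ now have full length $T\ge M$. Let $s\in(0,1)$ solve

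$$2\gamma s+(1-\gamma)s^2=\alpha(1-s),$$

and put $\lambda=1-s$. Then $s\le1/M$ in all cases, and $s\le M^{-3/2}$ in (b). In the notation of Theorem 3,

$$\lambda\ge e^{-C/H}. \tag{14}$$

Define $g$ by $g_j=\lambda^j$ on $\pi$ and zero elsewhere. In (b), identify $g$ with $(\xi,\eta)=(g,0)$. Substitution shows that the averaged affine operator at $g$ vanishes except at the last node, where it equals $(1-\gamma)\lambda^{T+1}$.

We will need the comparison

$$\frac{\|w\|}{\|g\|}\ge\frac1{115}\,\frac{|w|}{|g|}\qquad\text{for all }w. \tag{15}$$

It is immediate in (d). For the other cases, note that $|g|^2\ge M(1-1/M)^{2M}\ge M/16$. Along any path, $g$ is nonincreasing with values in $[0,1]$. Its squared differences, including the two boundary terms, therefore sum to at most $2\le32|g|^2/M$.

In (a) and (b), this gives $S_{\pi'}(g)\le33|g|^2/M$ for every $\pi'$. Treating the symmetric and skew parts in (12) as before yields $\|g\|\le8|g|/\sqrt M$. In (c), (11) gives $\|g\|^2\le400M\,S_\pi(g)\le400\cdot33\,|g|^2$. In both situations, (15) follows from $\|w\|\ge\sqrt\beta|w|$.

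### D.4 Making the Operators Ignore Small Coordinates

A generic query to an affine operator above could reveal the whole path. We prevent this with cutoffs that vary very slowly on a logarithmic scale.

Fix a client. Let $F^{(k)}$ be its affine operator for the prefix $\pi|k=(\pi_1,\dots,\pi_k)$. The difference $F^{(k+1)}-F^{(k)}$ is a linear function of $z_k$ and $z_{k+1}$, with bounded coefficients. Call link $k$ *closed* if this difference depends on $z_{k+1}$ alone. In (c) and (d), every link $k\not\equiv i\pmod2$ is closed for client $i$. Set $\iota(k)=k+1$ for a closed link and $\iota(k)=k$ otherwise. The sequence $\iota(k)$ is nondecreasing.

Fix a smooth nondecreasing function $\theta$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Put $\delta=e^{-2\Lambda}$ and

$$t_l(z)=\frac{|z_l|^2}{1+|z|^2},\qquad\sigma_k=\sum_{l=k}^Tt_l\,\theta(t_l/\delta),\qquad\chi_k=\theta\Big(3+\frac{\log\sigma_k}\Lambda\Big),$$

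with $\chi_k=0$ where $\sigma_k=0$. Each $\chi_k$ is smooth. It vanishes where $\sigma_k\le\delta$ and equals $1$ where $\sigma_k\ge e^{-\Lambda}$. Also, $\chi_k$ is nonincreasing in $k$.

In case (c), give the client the operator

$$F^{(1)}+\sum_{k=1}^{T-1}\chi_{\iota(k)}\big(F^{(k+1)}-F^{(k)}\big). \tag{16}$$

In the other cases, apply formula (16) to the underlying quadratic functions, and take the gradient or minimax operator of the result. The differences of these functions are quadratic forms in the coordinates $z_l$ with $\iota(k)\le l\le k+1$.

Call $z$ *$k$-blind* if $t_l(z)<\delta$ for all $l>k$.

**Lemma 5.** If $\Lambda$ is large enough in terms of $M$ and $T$, the following hold for every $m$.

1. The modified operators satisfy Assumption 1 in the norm of Lemma 4, with $\ell/\mu\le3\kappa_0$.
2. They agree with the affine operators for $\pi$ near $g$.
3. For $k<T$, the oracle's answer at a $k$-blind point is determined by that point and $\pi|(k+1)$. If link $k$ is closed, the point and $\pi|k$ determine it.

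*Proof.* Let $\nu=1+|z|^2$ and $r^2=\sum_{l\ge k}|z_l|^2$. Write $C_T$ for constants that depend only on $T$. Direct differentiation gives

$$|\nabla t_l|\le4|z_l|/\nu,\qquad|\nabla t_l|^2\le16t_l/\nu,\qquad|\nabla^2t_l|\le C/\nu.$$

For $\psi(t)=t\theta(t/\delta)$, both $\psi'(t)$ and $t\psi''(t)$ are bounded independently of $\delta$. Therefore $|\nabla\sigma_k|\le C_Tr/\nu$ and $|\nabla^2\sigma_k|\le C_T/\nu$.

Where $\sigma_k\ge\delta$, we have $r^2/\nu\le\sigma_k+2T\delta\le(1+2T)\sigma_k$. Elsewhere $\chi_k$ vanishes. The chain rule now gives

$$r|\nabla\chi_k|+r^2|\nabla^2\chi_k|\le C_T/\Lambda. \tag{17}$$

Consider the Jacobian of a modified operator. Since $\chi_{\iota(k)}$ is nonincreasing in $k$ and lies in $[0,1]$, the terms in which no cutoff is differentiated form a matrix $A\in\operatorname{conv}\mathcal A$. The $k$-th difference involves only coordinates $l\ge\iota(k)$. By (17), the remaining terms form a matrix $E$ with $|E|\le C_T/\Lambda$.

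The average of the Jacobian along any segment has the same form $A+E$. Choose $\Lambda$ so that $|E|\le1/(4M^2)$. We have $\langle Av,v\rangle\ge|v|^2/M^2$ and $\|u\|_*\le\sqrt M|u|$, so

$$\langle(A+E)v,v\rangle\ge\tfrac34\langle Av,v\rangle,\qquad\|(A+E)v\|_*\le\tfrac54\sqrt{\langle Av,v\rangle}.$$

Together with (11), this gives Assumption 1 with $\mu=3/(4\kappa_0)$ and $\ell=25/12$. This proves part 1.

For part 2, choose $\Lambda$ so that $t_T(g)>2e^{-\Lambda}$. All cutoffs then equal $1$ near $g$.

For part 3, note that near a $k$-blind point the summands with $l>k$ disappear from every $\sigma_j$. Only links $j$ with $\iota(j)\le k$ remain in (16). They involve nodes up to $\pi_{k+1}$, and only up to $\pi_k$ when link $k$ is closed. ∎

### D.5 Completing the Proof

Choose the full path $\pi$ uniformly at random, and condition on the algorithm's random seed.

**Queries are blind.** Suppose that a point $z$ is a function of $\pi|k$. Given this prefix, each $\pi_l$ with $l>k$ is uniform over at least $m$ nodes. The ratios $|z_{\rm node}|^2/(1+|z|^2)$ sum to less than $1$ over the tree. By Markov's inequality, $z$ fails to be $k$-blind with probability at most $T/(m\delta)$.

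We define an ideal run in which all information available before round $j$ is a function of $\pi|j$. This holds for $j=1$.

- In (a) and (b), all queries of round $j$ are functions of $\pi|j$. Answer them by the formula for $j$-blind points, which uses only $\pi|(j+1)$.
- In (c) and (d), each client has a closed link $k\in\{j,j+1\}$. Answer its queries by the formula for $k$-blind points. Inductively, all its queries and answers in this round are functions of $\pi|k$.

In either situation the invariant holds for round $j+1$. In particular, the output is a function of $\pi|(R+1)$.

A union bound covers the at most $2KR$ queries and the output. Except with probability $(2KR+1)T/(m\delta)$, the real run coincides with the ideal one and $\hat z$ is $(R+1)$-blind. Choose $m$ to make this probability at most $1/10$.

**A blind output is inaccurate.** Take $T\ge2(R+1)$, and take $\Lambda$ large enough that $\sqrt{\delta(1+4|g|^2)}\le\lambda^T/2$.

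If $|\hat z|\ge2|g|$, then $|\hat z-g|\ge|g|$. Otherwise, blindness gives $|\hat z_l|\le\lambda^l/2$ for all $l>R+1$. Since

$$\sum_{l=R+2}^T\lambda^{2l}\ge\tfrac12\lambda^{2(R+1)}|g|^2,$$

both alternatives give $|\hat z-g|\ge\frac13\lambda^{R+1}|g|$. By (15),

$$\|\hat z-g\|\ge\frac{\lambda^{R+1}}{345}\|g\|.$$

Finally, Lemma 5(2) and Section D.3 give $|F(g)|\le\lambda^{T+1}$. Strong monotonicity implies $\|z^*-g\|\le C_M\lambda^T\|g\|$, where $C_M$ depends only on $M$. Choose $T$ so that this is at most $\lambda^{R+1}\|g\|/690$. Then $0<\|z^*\|\le2\|g\|$, and

$$\|\hat z-z^*\|\ge\frac{\lambda^{R+1}}{1380}\|z^*\|.$$

Together with (14), this proves Theorem 3. ∎
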